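\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\qu}{q_U}
\newcommand{\qi}{q_I}
\newcommand{\ru}{r_U}
\newcommand{\ri}{r_I}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rtt}{\mathtt{R}}
\newcommand{\reg}{\mathtt{regret}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\recsys}{\textsc{RecommendationSystem}}
\newcommand{\NoItem}{\textsf{NoItemClust}}
\newcommand{\ItemC}{\textsf{ItemClust}}

\title{Optimal Sequential Recommendations:\\ A Short Proof by Counting Items and Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

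\begin{document}
\maketitle

\begin{abstract}
We study online recommendation when users and items have hidden types, the preferences of types are independent random signs, and no user may see an item twice. Karzand and Bresler determined the optimal regret in this model up to logarithmic factors. We give a short, self-contained proof of their theorem. Its five regimes reduce to a single formula, and the lower bound follows from counting the items an algorithm uses and the preference entries it reads. No posterior calculation or martingale inequality is needed. The argument also removes two hypotheses from the lower bound, and shows that a simpler tuning of their algorithm reduces the loss in the upper bound from $\log^{3/2}$ to $\log$.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

A service that suggests songs or films learns what people like by making suggestions, and some of these will be disliked. Since each user wants something new every time, the learning never ends. It is natural to ask how many disliked recommendations are unavoidable.

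Karzand and Bresler~\cite{KB} answered this question, up to logarithmic factors, in a model with structure among both users and items. They gave a regret curve with five regimes, an algorithm that attains it, and a matching lower bound. The purpose of this paper is to prove their theorem by a much shorter argument.

\subsection{The Recommendation System Model}

The model is that of~\cite{BK,KB}. In each of $T$ time-steps, each of $N$ users rates one item they have not seen before. There are $\qu$ hidden user types and $\qi$ hidden item types, and a random $\qu\times\qi$ sign matrix says which user types like which item types. An algorithm pays one unit for each dislike. Section~\ref{sec:model} has the details.

\subsection{Our Contributions}

We simplify the proof in three places.

\begin{enumerate}
\item \emph{The regret curve.} To the accuracy of the theorem, the total regret in all five regimes is $N+T+\min\{\qu T,\sqrt{\qu\qi T}\}$. We prove both bounds for this expression and compare it with the curve once, at the end.

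\item \emph{The lower bound.} The proof in~\cite{KB} tracks what the algorithm knows about each type. It uses four classes of uncertain recommendations, a regularity property of thin submatrices, posterior distributions computed by coupling histories, a martingale occupancy bound, and a minimax calculation. Ours uses the principle of deferred decisions twice, followed by one union bound.

\item \emph{The upper bound.} A single application of Jensen's inequality controls the errors in both user and item clustering. One proposition then covers all the choices of algorithm parameters.
\end{enumerate}

The result is also somewhat stronger. The lower bound no longer needs the hypotheses $\qu>(\log\qi)^2$ and $\qi>(\log N)^5$. The upper bound is proved for the algorithm of~\cite{KB} with its original parameters, and with a smaller logarithmic factor for simpler ones.

\subsection{Comparison to Related Work}

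The closest work is~\cite{KB}, which contains the only earlier proof of the theorem known to us. The regret curve and the algorithm are theirs. So is the division of the algorithm's regret into exploration, clustering errors, and shortage of good items. Our lower bound keeps one of their ideas: an algorithm that uses few items must read many entries of the preference matrix. This trade-off appears in their Constraints I and IV, and goes back to the lower bound of Bresler and Karzand~\cite{BK} for item structure alone. What we add is that this trade-off is enough for the whole theorem, and that both of its sides can be charged to regret directly. Deferred decisions and the union bound for the fullest bin are textbook tools~\cite{MU}.

Online collaborative filtering without repetition was analyzed earlier by Bresler, Chen and Shah~\cite{BCS} for user-user algorithms, and by Bresler, Shah and Voloch~\cite{BSV} for item-item algorithms. Ariu et al.~\cite{Ariu} and Pal et al.~\cite{Pal} study related clustered models with noisy feedback. Our proofs invoke no result from any of these papers or from~\cite{BK,KB}.

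\subsection{Notation}

Let $[a]=\{1,\dots,a\}$ and $x_+=\max\{x,0\}$. We use $\log$ for base two and $\ln$ for base $e$. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. The only concentration inequality we quote is the Chernoff bound~\cite[Theorem 4.5]{MU}: if $X$ is binomial with mean $\mu$ and $0<\delta<1$, then
\begin{equation}\label{eq:chernoff}
\Pr\big(X\le(1-\delta)\mu\big)\le e^{-\delta^2\mu/2}.
\end{equation}

\section{Model}\label{sec:model}

\subsection{Problem Setup and Performance Metric}

The users are $[N]$ and the items are the positive integers. At each time $t\in[T]$ the algorithm gives every user $u$ an item $a_{u,t}$ that $u$ has not received before, and observes the rating $L_{u,a_{u,t}}\in\{-1,+1\}$. Its choices may depend on $N,T,\qu,\qi$, on earlier ratings, and on its own independent randomness. Let $D$ be the total number of dislikes. Regret is defined by
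\[
N\,\reg(T)=\Ex D,\qquad D=\big|\{(u,t):L_{u,a_{u,t}}=-1\}\big|.
\]

\subsection{User Preferences}

User $u$ has a type $\tau_U(u)$, uniform on $[\qu]$, and item $i$ has a type $\tau_I(i)$, uniform on $[\qi]$. The $\qu\times\qi$ preference matrix $\Xi=(\xi_{v,j})$ has entries uniform on $\{-1,+1\}$. All these variables are independent, and $L_{u,i}=\xi_{\tau_U(u),\tau_I(i)}$. Throughout we make the standing assumptions of~\cite{KB}:
\begin{equation}\label{eq:assume}
N>100,\qquad N>20\,\qu\log^2\qu,\qquad \qu,\qi>100\log N.
\end{equation}
They give $\log\qu>9$, so $x=N/\qu$ satisfies $x>180\log\qu>1600$. Thus $8\ln x$ and $16\ln\qu$ are both at most $x/2$, and adding them gives
\begin{equation}\label{eq:manyusers}
8\,\qu\ln(N\qu)\le N.
\end{equation}

Both bounds use the following event, which depends only on $(\Xi,\tau_U)$.

\begin{lemma}\label{l:typical}
Let $\Omega$ be the event that every user type has at least $N/(2\qu)$ users and every row of $\Xi$ has at least $\qi/3$ entries of each sign. Then $\Pr(\Omega^c)\le 2/N$.
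\end{lemma}

\begin{proof}
By~\eqref{eq:chernoff} and a union bound, $\Pr(\Omega^c)\le \qu e^{-N/(8\qu)}+2\qu e^{-\qi/36}$. The first term is at most $1/N$ by~\eqref{eq:manyusers}. The second is at most $2\qu N^{-4}\le 1/N$, since $\qi>144\ln N$.
\end{proof}

\section{Main Result}

\subsection{Conceptual Preliminaries}

We first motivate the quantity that drives the proof. If an algorithm uses $K$ items in all, it has about $1+K/\qi$ items of each type it meets. To supply a user with $T$ items it must then try about $T/(1+K/\qi)$ item types, and it must do this for each of the $\qu$ user types. Every new item, and every new pair of types, carries a constant risk of a dislike. This suggests a cost of $K+\qu T/(1+K/\qi)$, whose minimum over $K$ has order
\[
G=\min\big\{\qu T,\ \sqrt{\qu\qi T}\big\}.
\]
The first time-step costs order $N$, and at least $T$ items are needed. We therefore set
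\[
Q=N+T+G.
\]
We will often use the following dichotomy, which is immediate from the definition:
\begin{equation}\label{eq:dich}
G=\qu T\quad\text{if }\qu T\le\qi,\qquad\qquad G=\sqrt{\qu\qi T}>\qi\quad\text{if }\qu T>\qi.
\end{equation}

\subsection{Theorem Statement}

The curve $\Rtt(T)$ of~\cite{KB} is given by the table below, where
\[
T_1=\log\qu,\quad T_2=\qi/N,\quad T_3=\qi/\qu,\quad T_4=N(\log\qu)^2/\qi,\quad T_5=\qi\qu.
\]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l}
Regime & $N\Rtt(T)$ & Range of $T$ & Conditions\\ \hline\hline
Cold start & $NT$ & $[1,\min\{T_1,T_2\}]$ & \\ \hline
Item & $N+\sqrt{N\qi T}$ & $(T_2,T_4]$ & $T_2\le T_1$\\ \hline
User & $N\log\qu+\qu T$ & $(T_1,T_3]$ & $T_1<T_2$, $\log\qi\le\qu$\\ \hline
Hybrid & $N\log\qu+\sqrt{\qu\qi T}$ & $(T_3,T_5]$ & $T_1<T_2$, $\log\qi\le\qu$\\
 & & $(T_4,T_5]$ & $T_2\le T_1$, $\log\qi\le\qu$\\ \hline
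Asymptotic & $N\log\qu+\qu\qi+T\log\qi$ & $(T_5,\infty)$ & $\log\qi\le\qu$\\
 & $N\log\qu+\qu T$ & $(T_1,\infty)$ & $T_1<T_2$, $\qu<\log\qi$\\
 & $N\log\qu+\qu T$ & $(T_4,\infty)$ & $T_2\le T_1$, $\qu<\log\qi$\\ \hline
\end{tabular}
\end{center}
Two rows can apply at once when $T_5<T_4$. The theorem then holds with either value.

\begin{theorem}[Main Result]\label{t:main}
There are universal constants $c,C>0$ such that, under~\eqref{eq:assume}, the following hold for every $T\ge1$.
\begin{enumerate}
\item[(a)] Every algorithm has $N\,\reg(T)\ge c\,N\Rtt(T)/\log(N\Rtt(T))$.
\item[(b)] The algorithm \recsys{} of~\cite{KB}, with its original parameters, has
\[
N\,\reg(T)\le C\,N\Rtt(T)\log^{3/2}(N\Rtt(T)).
\]
\item[(c)] With the simplified parameters of Section~\ref{sec:params}, the exponent $3/2$ in (b) improves to $1$.
\end{enumerate}
In particular, the optimal total regret is $\widetilde\Theta(N\Rtt(T))$.
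\end{theorem}

Theorems~\ref{t:lower} and~\ref{t:upper} bound the regret in terms of $G$ and $Q$. Appendix~\ref{app:main} converts those bounds into the statement above.

\subsection{Discussion of Main Result}

Parts (a) and (b) are the main theorem of~\cite{KB}, without the two extra hypotheses imposed there on (a).

The reason a short proof exists can be read from the table. The terms $N\log\qu$ and $T\log\qi$ are the costs of identifying the types of users and items, and the posterior analysis of~\cite{KB} is needed to capture them. After division by $\log(N\Rtt(T))$ they are at most $N$ and $T$, and lower bounds of these orders are easy. Only $G$ requires an argument. We note that~\cite{KB} also proves a finer intermediate lower bound, which retains these logarithms in some ranges, and uses it to estimate the cold-start time. We do not reprove those separate results.

\section{Information-theoretic Lower Bound on Regret}

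\paragraph*{High-level Strategy}
We identify two kinds of recommendation that are disliked with constant probability. We then show that an algorithm making few of the first kind must make many of the second.

\subsection{Bad Recommendations Induce Regret}

Fix an algorithm. By conditioning on its internal randomness we may assume that it is deterministic. List its $NT$ recommendations in order of time, breaking ties by user index. Each recommendation is then determined by the ratings that precede it in the list.

Say that recommending $i$ to $u$ \emph{reads} the entry of $\Xi$ in position $(\tau_U(u),\tau_I(i))$. A recommendation is \emph{bad} if it is the first to use its item or the first to read its entry. The two kinds are counted by
\[
K=\text{number of distinct items used},\qquad B=\text{number of distinct positions read}.
\]
Let $J_1,\dots,J_K$ be the types of the items used, in order of first use. Extend this to an infinite sequence with independent uniform draws from $[\qi]$.

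\begin{lemma}\label{l:bad}
The variables $J_1,J_2,\dots$ are i.i.d.\ uniform on $[\qi]$. Moreover,
\[
\Ex[K\one_\Omega]\le 3\,\Ex D\qquad\text{and}\qquad \Ex B\le 2\,\Ex D.
\]
\end{lemma}

\begin{proof}
Condition on $(\Xi,\tau_U)$, and go through the list, revealing the type of each item when it is first used. The types revealed so far determine the ratings so far, and hence the next recommendation. If its item is new, the type of that item is therefore uniform given everything revealed. This proves the first claim. On $\Omega$, the user receiving the new item dislikes at least a third of the item types, so the conditional probability of a dislike is at least $1/3$. Summing over the list gives $\Ex D\ge\Ex[K\one_\Omega]/3$.

Now condition on $(\tau_U,\tau_I)$ instead, and reveal each entry of $\Xi$ when it is first read. The entries revealed so far determine the next recommendation and the position it reads. If that position is new, the rating is a uniform sign given everything revealed. Summing over the list gives $\Ex D\ge\Ex B/2$.
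\end{proof}

\subsection{A Constraint on Bad Recommendations}

\begin{lemma}\label{l:tradeoff}
With probability at least $1-3/N$, the event $\Omega$ holds and $K+B\ge G/(7\log Q)$.
\end{lemma}

\begin{proof}
Let
\[
k=\lfloor G\rfloor,\qquad s=\Big\lceil\frac{6\,\qu T}{G}\log Q\Big\rceil .
\]
By the definition of $G$ we have $\qu T/G\ge\max\{1,G/\qi\}$. Hence $s\ge6\log Q$, $s\ge 6k/\qi$, and $s\le7(\qu T/G)\log Q$. Let $\Ec$ be the event that no type occurs more than $s$ times among $J_1,\dots,J_k$. Any $s+1$ given terms of this sequence are all equal with probability $\qi^{-s}$, so
\[
\Pr(\Ec^c)\le\binom{k}{s+1}\qi^{-s}\le k\Big(\frac{ek}{s\,\qi}\Big)^s\le Q\,2^{-s}\le\frac1N.
\]
Thus $\Pr(\Omega\cap\Ec)\ge1-3/N$.

Suppose that $\Omega\cap\Ec$ holds. If $K>G$ we are done. Otherwise $K\le k$, so the algorithm uses at most $s$ items of each type. Each user receives $T$ distinct items, and therefore reads at least $T/s$ positions in the row of their type. On $\Omega$ every row has a user. Hence $B\ge\qu T/s\ge G/(7\log Q)$.
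\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}\label{t:lower}
Every algorithm satisfies
\[
\Ex D\ge\max\Big\{\frac N2,\ \frac T4,\ \frac{G}{40\log Q}\Big\}.
\]
\end{theorem}

\begin{proof}
Each rating at time $1$ is a uniform sign, so $\Ex D\ge N/2$. Since $K\ge T$, Lemma~\ref{l:bad} gives $3\,\Ex D\ge T\,\Pr(\Omega)\ge0.98\,T$. Finally, Lemmas~\ref{l:bad} and~\ref{l:tradeoff} give
\[
5\,\Ex D\ge\Ex[(K+B)\one_\Omega]\ge\frac{0.97\,G}{7\log Q}.\qedhere
\]
\end{proof}

\section{The Recommendation Algorithm and its Regret}

\subsection{Algorithm Description}

We recall \recsys{} from~\cite[Section 6]{KB}. Let
\[
\ru=\lceil2\log(N\qu^2)\rceil,\qquad \ri=\lceil2\log(N\qi)\rceil.
\]
By~\eqref{eq:assume}, $2\log N\le\ru\le7\log N<\min\{\qu,\qi\}/3$. The algorithm sets aside three disjoint sets of items $\Ic_U,\Ic_R,\Ic_E$, of sizes $I_U\in\{0,\ru\}$, $I_R$ and $I_E$. The items in $\Ic_R$ are called \emph{representatives}. There are four steps.

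\begin{enumerate}
\item \textbf{User clustering.} Every user rates all of $\Ic_U$, and users with identical ratings form a cluster. If $I_U=0$, each user instead forms a separate cluster. From now on, a rating by any member is recorded as the rating of the cluster, with conflicts resolved arbitrarily.

\item \textbf{Finding preferences.} Each representative is rated by one member of each cluster. Users work in parallel, so this takes $\lceil I_R/p\rceil$ time-steps, where $p$ is the size of the smallest cluster.

\item \textbf{Item clustering.} Each item in $\Ic_E$ is rated by $\ri$ distinct users, assigned by cycling through a random ordering of $[N]$. This takes $\lceil\ri I_E/N\rceil$ time-steps. For a representative $j$, the set $\Sc_j$ consists of $j$ and all $i\in\Ic_E$ such that every cluster that rated $i$ gave it the same rating as $j$.

\item \textbf{Exploitation.} Let $\Rc_u$ be the union of the sets $\Sc_j$ over the representatives $j$ liked by the cluster of $u$. User $u$ receives unseen items from $\Rc_u$ while any remain, and random unseen items afterwards.
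\end{enumerate}
Users who are idle in Steps 2 and 3 receive new items from outside the three sets. The algorithm stops at time $T$, whichever step it has reached.

\subsection{Choice of Algorithm Parameters}\label{sec:params}

There are two modes. In mode \NoItem{}, $(I_U,I_R,I_E)=(\ru,6T,0)$. In mode \ItemC{}, $I_E=\lceil16\,\qi T/\ell\rceil$, where $\ell>0$ is roughly the number of item types to be learned. It remains to choose the mode and, in mode \ItemC{}, the values of $\ell$, $I_U$ and $I_R$.

\paragraph*{Simplified parameters}
Use \ItemC{} exactly when $\qu T>\qi$ and $\ri\le\qu$, with
\[
\ell=\min\{\qi,\ 16\log N+G/\qu\},\qquad I_U=\ru,\qquad I_R=\lceil3\ell\rceil.
\]

\paragraph*{Original parameters}
The choice in~\cite[Section 6.3]{KB} is as follows. Let
\[
k_1=16\log T+2\sqrt{\ri\qi T/N},\qquad k_2=8\ru+2\sqrt{\ri\qi T/\qu}.
\]
\begin{center}
\renewcommand{\arraystretch}{1.3}
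\begin{tabular}{c|l|c|c|c|c}
Case & Condition & $\ell$ & $I_U$ & $I_R$ & $W$\\ \hline
I & $k_1\le\ru$ & $k_1$ & $0$ & $\lceil3\ell\rceil$ & $0$\\
II & $k_1>\ru$, $k_2\le\qi/3$ & $k_2$ & $\ru$ & $\lceil3\ell\rceil$ & $\sqrt{\ri\qu\qi T}$\\
III & $k_1>\ru$, $k_2>\qi/3$ & $\qi$ & $\ru$ & $\lceil\qi\log(N\qi)\rceil$ & $\qu\qi\log(N\qi)+\ri T$
\end{tabular}
\end{center}
Use \ItemC{} exactly when $W<\qu T$.\footnote{In~\cite{KB} this rule is written $\Rtt_I(T)<\Rtt_U(T)$, where $N\Rtt_U(T)=N\ru+\qu T$. We match the three pieces of $\Rtt_I$ to the three cases, as in the derivation in their Appendix~D. In Cases II and III, $N\Rtt_I(T)=N\ru+W$. In Case I, $\Rtt_I(T)=\log T+\sqrt{\ri\qi T/N}\le\ru$, so \ItemC{} is always chosen.}

\subsection{Upper Bound on Regret}

\begin{theorem}\label{t:upper}
\recsys{} satisfies $\Ex D\lesssim Q\log Q$ with the simplified parameters, and $\Ex D\lesssim Q\log^{3/2}Q$ with the original parameters.
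\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{thebibliography}{9}

\bibitem{Ariu}
K.~Ariu, N.~Ryu, S.-Y.~Yun, and A.~Prouti\`ere.
Regret in online recommendation systems.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2010.12363.

\bibitem{BCS}
G.~Bresler, G.~H.~Chen, and D.~Shah.
A latent source model for online collaborative filtering.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{BK}
G.~Bresler and M.~Karzand.
Regret bounds and regimes of optimality for user-user and item-item collaborative filtering.
\emph{IEEE Transactions on Information Theory} 67(6), 2021. arXiv:1711.02198.

\bibitem{BSV}
G.~Bresler, D.~Shah, and L.~F.~Voloch.
Collaborative filtering with low regret.
In \emph{Proceedings of ACM SIGMETRICS}, 2016. See also arXiv:1507.05371.

\bibitem{KB}
M.~Karzand and G.~Bresler.
Optimal sequential recommendations: Exploiting user and item structure.
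arXiv:2504.19476, 2025.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{Pal}
S.~Pal, A.~S.~Suggala, K.~Shanmugam, and P.~Jain.
Blocked collaborative bandits: Online collaborative filtering with per-item budget constraints.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.03376.

\end{thebibliography}

\appendix

\section{Performance Analysis of the Algorithm}\label{app:upper}

\subsection{Error Events}

A clustering error occurs only if two rows, or two columns, of $\Xi$ agree in a random sample of coordinates.

\begin{lemma}\label{l:agree}
Take two independent uniform vectors in $\{-1,+1\}^q$. Independently, sample $r\le q$ coordinates uniformly with replacement. The vectors agree in all sampled coordinates with probability at most $2^{-r/2}$.
\end{lemma}

\begin{proof}
Let $Y\sim\mathrm{Bin}(q,1/2)$ be the number of coordinates where the vectors differ. Since $z\mapsto z^{r/q}$ is concave, Jensen's inequality shows that the probability is
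\[
\Ex\big[(1-Y/q)^r\big]\le\Ex e^{-rY/q}\le\big(\Ex e^{-Y}\big)^{r/q}=\Big(\frac{1+e^{-1}}2\Big)^r\le2^{-r/2}.\qedhere
\]
\end{proof}

\subsection{Dissecting the Regret}

Call the parameters of mode \ItemC{} \emph{admissible} if
\[
\ri\le\qu,\qquad 16\log\min\{N,T\}\le\ell\le\qi,\qquad I_R\ge3\ell,
\]
and, in case $I_U=0$, also $I_R\le3\ru$.

\begin{prop}\label{p:cost}
In mode \NoItem{}, $\Ex D\lesssim N\log N+\qu T$. In mode \ItemC{} with admissible parameters,
\[
\Ex D\lesssim N\log N+\qu I_R+\ri\qi T/\ell.
\]
\end{prop}

\begin{proof}
Let $\Fc$ be the event that $I_U=\ru$ and some two rows of $\Xi$ agree on the types of all items in $\Ic_U$. Since $\ru\le\qi$, Lemma~\ref{l:agree} gives $\Pr(\Fc)\le\qu^2\,2^{-\ru/2}\le1/N$. As $D\le NT$, the event $\Fc\cup\Omega^c$ contributes at most $3T$ to $\Ex D$.

On $\Omega\setminus\Fc$, each cluster contains users of only one type. If $I_U=\ru$, it contains all users of that type, so $p\ge N/(2\qu)$. On this event dislikes have three sources.

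\emph{Exploration.} Steps 1 and 2 take at most $\ru+\lceil2\qu I_R/N\rceil$ time-steps if $I_U=\ru$, and $I_R\le3\ru$ time-steps if $I_U=0$. So Steps 1--3 make at most $3N\ru+2\qu I_R+\ri I_E+2N$ recommendations.

\emph{Misclassified items.} Suppose $u$ dislikes some $i\in\Rc_u$. Then $i\in\Ic_E$, and $i$ lies in $\Sc_j$ for a representative $j$ of a different type. Hence column $\tau_I(i)$ of $\Xi$ agrees with some other column on the types of the $\ri$ users assigned to $i$. These types are i.i.d.\ uniform and independent of $(\Xi,\tau_I)$. By Lemma~\ref{l:agree}, the unconditional probability of such an agreement is at most $\qi2^{-\ri/2}\le1/N$. Each item is recommended at most $N$ times, so this source contributes at most $I_E$ to $\Ex D$.

\emph{Shortage.} In Step 4, user $u$ receives an item outside $\Rc_u$ only after seeing all of $\Rc_u$. This happens at most $(T-|\Rc_u|)_+$ times. Let $\Lc_u$ be the set of types of the representatives that $u$ likes, and let $Z_u$ be the number of items in $\Ic_R\cup\Ic_E$ with type in $\Lc_u$. Outside $\Fc$, all these items belong to $\Rc_u$. It therefore suffices to bound $\Ex[(T-Z_u)_+\one_\Omega]$.

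For this we condition only on a value of $(\Xi,\tau_U)$ for which $\Omega$ holds. The item types remain i.i.d.\ uniform. By~\eqref{eq:chernoff}, any binomial $X$ with mean at least $2T$ satisfies
\begin{equation}\label{eq:short}
\Ex(T-X)_+\le Te^{-T/4}\le2.
\end{equation}
In mode \NoItem{}, $Z_u$ is binomial with mean at least $6T/3$, so~\eqref{eq:short} applies.

In mode \ItemC{}, reveal the types of the representatives one at a time. While fewer than $\ell/8\le\qi/8$ liked types have appeared, the next representative has a new liked type with probability at least $1/3-1/8>1/6$. Since $I_R/6\ge\ell/2$, the bound~\eqref{eq:chernoff} gives
\[
\Pr(|\Lc_u|<\ell/8)\le\Pr\big(\mathrm{Bin}(I_R,1/6)<\ell/8\big)\le e^{-\ell/16}\le\frac1{\min\{N,T\}}.
\]
Given $\Lc_u$ with $|\Lc_u|\ge\ell/8$, the number of items in $\Ic_E$ with type in $\Lc_u$ is binomial with mean at least $I_E\ell/(8\qi)\ge2T$, and~\eqref{eq:short} applies again.

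In both modes, then, $\Ex[(T-Z_u)_+\one_\Omega]\le2+T/\min\{N,T\}\le3+T/N$. Summed over users, shortage contributes at most $3N+T$.

Adding all contributions gives
\[
\Ex D\le3N\ru+2\qu I_R+(\ri+1)I_E+5N+4T.
\]
Both claims follow. For the second, note that $T\le\qi T/\ell$ and $I_E\le17\,\qi T/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

If $\qu T>\qi$, then $\qi<Q$ by~\eqref{eq:dich}, and so $\ri\lesssim\log Q$. We use this for both choices of parameters.

\paragraph*{Simplified parameters}
In mode \NoItem{}, either $\qu T\le\qi$ and then $\qu T=G$, or $\qu T>\qi$ and $\qu<\ri\lesssim\log Q$. Either way $\qu T\lesssim Q\log Q$. In mode \ItemC{}, the parameters are admissible and $G^2=\qu\qi T$. Hence
\[
\qu I_R\lesssim\qu\log N+G,\qquad \ri\qi T/\ell\le\ri\max\{T,G\}\lesssim Q\log Q.
\]
In both modes Proposition~\ref{p:cost} gives $\Ex D\lesssim Q\log Q$.

\paragraph*{Original parameters}
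We claim that
\begin{equation}\label{eq:orig}
\Ex D\lesssim N\log N+\min\{\qu T,W\}.
\end{equation}
If $W\ge\qu T$, this is the first part of Proposition~\ref{p:cost}. If $W<\qu T$, we apply the second part. All admissibility conditions other than $\ri\le\qu$ can be read from the definitions. We check that condition, and the cost, in each case.
\begin{itemize}
\item[I.] Here $\ri\qi T\le N\ell^2$ and $\ell\le\ru\le N$. So $\qi\le N^3$ and $\ri\le8\log N+1\le\qu$. Both $\qu I_R$ and $\ri\qi T/\ell$ are at most $3N\ru$.
\item[II.] Here $\qu\ell=8\qu\ru+2W$, so $W\le\qu\ell\le\qu\qi$. Then $\ri\qu\qi T=W^2<(\qu\qi)(\qu T)$, which gives $\ri<\qu$. Also $\qu I_R\lesssim N\log N+W$ and $\ri\qi T/\ell=W^2/(\qu\ell)\le W$.
\item[III.] Here $\ri T\le W<\qu T$, so $\ri<\qu$. Also $\qu I_R+\ri\qi T/\ell\lesssim W$.
\end{itemize}
This proves~\eqref{eq:orig}. If $\qu T\le\qi$, then $\qu T=G$ and we are done. Otherwise $G=\sqrt{\qu\qi T}$ and $\ri\lesssim\log Q$. In Cases I and II we have $W\le G\sqrt{\ri}$. In Case III, the condition $\qi<3k_2$ and~\eqref{eq:manyusers} give
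\[
\qu\qi<24\,\qu\ru+6G\sqrt{\ri}\lesssim N+G\sqrt{\ri},
\]
so $W\le\ri(\qu\qi+T)\lesssim Q\log^{3/2}Q$. \qed

\section{Optimal Regret -- Proof of Theorem~\ref{t:main}}\label{app:main}

Write $M=N\Rtt(T)$. It remains to compare $M$ with $Q$.

\begin{lemma}\label{l:table}
In every row of the table defining $\Rtt(T)$,
\[
Q/3\le M\le2(N+T)\log Q+G.
\]
\end{lemma}

\begin{proof}
We always have $M\ge N$, so the left inequality follows once $T\le M$ and $G\le M$. For the right inequality we use $N\log\qu\le N\log Q$.

\emph{Cold start.} Here $T,G\le\qu T\le NT=M$, and $M\le N\log\qu$.

\emph{Item.} Since $T\le T_4$, we have $M\le N+N\log\qu$. Since $\log\qu\le\qi$, we also have $T\le N\qi$. Together with $\qu\le N$ this gives $T,G\le\sqrt{N\qi T}\le M$.

\emph{Rows with $M=N\log\qu+\qu T$.} Again $T,G\le\qu T\le M$. If $\qu T\le\qi$, then $\qu T=G$. Otherwise $T>T_3$, so we are in a row with $\qu<\log\qi$, and~\eqref{eq:dich} gives $\qu T\le T\log Q$.

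\emph{Hybrid.} Since $T\le\qu\qi$, we have $T,G\le\sqrt{\qu\qi T}\le M$. If $\qu T>\qi$, then $\sqrt{\qu\qi T}=G$. Otherwise $T\le T_3$, so we are in the row with $T_2\le T_1$, and $\sqrt{\qu\qi T}\le\qi\le N\log\qu$.

\emph{Asymptotic, with $\log\qi\le\qu$.} Since $T>\qu\qi$, we have $G\le T\le M$ and $\qu\qi+T\log\qi\le2T\log Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $Q\le3M$ and $M>100$, we have $\log Q\le2\log M$. Lemma~\ref{l:table} and Theorem~\ref{t:lower} give
\[
M\le2(N+T)\log Q+G\le(4+8+40)\,(\Ex D)\log Q\le104\,(\Ex D)\log M.
\]
This is (a), with $c=1/104$. Parts (b) and (c) follow from Theorem~\ref{t:upper} and $Q\le3M$.
\end{proof}

\end{document}
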